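# Exactly Optimal Balanced Cascaded Coded Distributed Computing for $r\equiv1\pmod s$ and Large $K$ Divisible by $s$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cascaded coded distributed computing (CDC) with $K$ nodes, every input file is mapped at $r$ nodes and every output function is reduced at $s\ge2$ nodes. For $s\mid K$ and $r\equiv1\pmod s$, Zhang, Wu, Cheng and Wu achieved the communication load $\frac{s(K-r+1)}{K(r+s-1)}$ and proved it optimal within a factor of $2$ for their own data placement and function assignment. For the same parameters, with $1<r<K$, we minimize the load over all balanced placements, all balanced assignments and all Shuffle codes, linear or not. If $K\ge(s-1)(r+s+4)$ or $K=r+s-1$, the minimum is exactly
$$\frac{s}{K(r+s-1)}\Big(K-r+\frac{s-1}{r+s-2}\Big).$$
For the finitely many other multiples $K$ of $s$, this load is optimal within a factor of $1.07$. It is achieved over $\mathbb F_2$ with no additional files or functions. For $K\ge(s+1)(r+s)$, the optimal placement and assignment are unique up to relabeling and replication. When $s\nmid K$ and $r,s$ are fixed, the minimum exceeds the same expression by $\Theta(K^{-2})$.

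## I. Introduction

The exchange of intermediate values (IVs) among nodes often dominates the running time of a MapReduce job. Li *et al.* [1] showed that mapping each file at $r$ nodes lets one coded message serve several receivers. They also introduced the cascaded setting, in which each output function is reduced at $s$ nodes so that its result is already replicated for the next job. Their scheme is optimal when the functions are spread evenly over all $s$-subsets of the nodes.

### A. Research Motivation

Other assignments can give a smaller load. The following works are the closest to ours.

- Woolsey, Chen and Ji [3] improved on [1] for $r=s=2$. The schemes in [4]–[6] reduce the numbers of files and functions by means of placement delivery arrays and combinatorial designs.
- Zhang, Wu, Cheng and Wu [2] used node grouping to improve on [1] in many cases with $s\mid K$ and $r\equiv1\pmod s$. Their converse applies to their placement and assignment only. They left the case $s\nmid K$ for future work.
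- Wang and Wu [7] gave Shuffle codes, together with sufficient conditions for optimality, when the placement and assignment are prescribed.

The converses in [2] and [7] use a counting bound from [1], [8], [9], recalled as Lemma 1 below. This bound is too weak to compare different designs. For example, let $r\mid K$ and $r>s$. Divide the nodes into groups of size $r$, place each file on one group, and assign each function inside one group. The bound is then smaller than it is for the design of [2], so it cannot exclude that this second design is better. Optimizing over all designs requires a stronger inequality.

### B. Contributions and Paper Organization

We consider $s\ge2$, $r>1$ and $r\equiv1\pmod s$. We call a scheme *balanced* if all nodes store equally many files and reduce equally many functions, as they do in the schemes of [1] and [2].

- For $s\mid K$, we give an explicit binary scheme whose load is strictly below that of [2], with the same files and functions.
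- Our main contribution is a converse for all balanced schemes. It shows that this load is exactly optimal when $K\ge(s-1)(r+s+4)$ or $K=r+s-1$, and optimal within a factor of $1.07$ otherwise.
- For $s\mid K$ and $K\ge(s+1)(r+s)$, we show that every optimal balanced scheme uses the placement and assignment of [2].
- For $s\nmid K$ and fixed $r,s$, we determine the optimal balanced load up to the constant in its $K^{-2}$ term.

Section II gives the model and Section III the results. Section IV contains an example, Section V constructs the scheme, and Section VI concludes. The remaining proofs are in the appendices.

### Notations

We write $[a]=\{1,\dots,a\}$, and $\bar S$ for the complement of $S$. Throughout,
$$s\ge2,\qquad r=st+1\ \text{ with an integer }t\ge1,\qquad g=r+s-1=s(t+1),\qquad K\ge g.$$

## II. System Model

There are $K$ nodes, $N$ files and $Q$ output functions. Function $q$ is computed from the $T$-bit IVs $v_{q,1},\dots,v_{q,N}$.

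*Map Phase:* File $n$ is stored at a set $\mathcal D_n$ of exactly $r$ nodes, each of which computes $v_{q,n}$ for all $q$.

*Shuffle Phase:* Node $k$ broadcasts an $l_k$-bit message $X_k$, which is an arbitrary function of the IVs it has computed.

*Reduce Phase:* Function $q$ is assigned to a set $\mathcal A_q$ of exactly $s$ nodes. For all values of the IVs, each of these nodes must recover $v_{q,1},\dots,v_{q,N}$ from the messages and its own IVs.

The communication load is $L=\sum_kl_k/(NQT)$. In a balanced scheme, each node stores $rN/K$ files and is assigned $sQ/K$ functions. Let $L^\star$ be the infimum of $L$ over all balanced schemes and all $N,Q,T$.

**Lemma 1** ([8], [9], extending [1]). *If $a_d$ IVs are each known to $r$ nodes and requested by exactly $d$ other nodes, then $L\ge\frac1{NQ}\sum_da_d\frac{d}{r+d-1}$.*

**Lemma 2** ([2]). *If $s\mid K$, the load $L_{\rm Z}=\frac{s(K-r+1)}{Kg}$ is achievable with $N=g\binom{K/s}{t+1}$ and $Q=K/s$.*

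## III. Main Results

Define
$$L_0=\frac{s}{Kg}\Big(K-r+\frac{s-1}{g-1}\Big)=\frac sK\Big(\frac{K-g}{g}+\frac{s-1}{g-1}\Big).\tag{1}$$

**Theorem 1 (Achievable Scheme).** *Let $s\mid K$. A balanced scheme over $\mathbb F_2$ achieves $L_0$ whenever $N$ is a multiple of $g\binom{K/s}{t+1}$, $Q$ is a multiple of $K/s$, and $(g-1)\mid T$. A receiver decodes each packet from its own IVs and the message of a single sender.*

**Theorem 2 (Converse Bound).**

*(a) For every $K\ge g$,*
$$L^\star\ge\frac{s(K-r)}{Kg}\Big(1+\frac{s-1}{(g-1)(K+2s-2)}\Big).$$
*If $s\mid K$, then $L^\star\le L_0<1.07\,L^\star$.*

*(b) If $s\mid K$, and either $K\ge(s-1)(r+s+4)$ or $K=g$, then $L^\star=L_0$.*

*(c) If $s\mid K$ and $K\ge(s+1)(r+s)$, then every balanced scheme of load $L_0$ has the placement and assignment of Section V, up to relabeling and uniform replication. In particular, the conditions on $N$ and $Q$ in Theorem 1 are then necessary.*

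**Theorem 3 (The Case $s\nmid K$).** *Fix $r$ and $s$. There are constants $C_1,C_2>0$ such that, for all sufficiently large $K$ with $s\nmid K$,*
$$L_0+C_1K^{-2}\le L^\star\le L_0+C_2K^{-2}.$$
*The upper bound is achieved over $\mathbb F_2$ with $Q=K$.*

### A. Performance Analysis

The value $L_0$ is the lower bound that [2] derives for its own design. Its achievability for that design can also be deduced from the few-shot scheme of [7], which jointly decodes linear combinations from several senders. Theorem 1 adds an explicit binary code that needs no such joint decoding. The principal advances are Theorems 2 and 3.

The saving over [2] is
$$L_{\rm Z}-L_0=\frac{s(r-1)}{Kg(g-1)}.$$
For fixed $r,s$, the load of [1] exceeds $L_0$ by $s-1$ times this amount, up to $O(K^{-2})$. Both earlier schemes therefore miss the optimum by $\Theta(1/K)$. For $s=2$ and each odd $r\ge3$, Theorem 2(b) settles every even $K>r$ except $r+3$ and $r+5$.

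**Remark 1.** The model in [2] states the balance condition only for storage. Under that condition alone, Lemma 1 gives $L\ge s(K-r)/(Kg)$, because $d\le s$ and $d$ has mean $s(1-r/K)$.

This bound is attained when $r\mid K$, using helper nodes as in [8]. Give no function to $K/r$ of the nodes, and split the others into $tK/r$ clusters of size $s$, each with one function. Use the files $(u,\mathcal T)$ of Section V, with $u$ ranging over the helpers. Only round 2 is needed, and the load is $(1-r/K)/(t+1)=s(K-r)/(Kg)$. Thus balance of the assignment cannot be dropped from Theorem 2.

### B. Numerical Evaluations

| $(K,r,s)$ | Scheme in [1] | Scheme in [2] | Theorem 1 | Lower bound in Theorem 2 |
|---|---|---|---|---|
| $(10,3,2)$ | 0.3889 | 0.4000 | 0.3667 | matching |
| $(12,5,2)$ | 0.2121 | 0.2222 | 0.2000 | matching |
| $(24,4,3)$ | 0.4466 | 0.4375 | 0.4250 | matching |
| $(6,3,2)$ | 0.3000 | 0.3333 | 0.2778 | 0.2604 |
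| $(100,21,20)$ | 0.440 | 0.4000 | 0.3974 | 0.3963 |

## IV. An Illustrative Example

Let $(K,r,s)=(6,3,2)$, with $\mathcal A_1=\{1,4\}$, $\mathcal A_2=\{2,5\}$ and $\mathcal A_3=\{3,6\}$. Each of the $12$ files is stored at one of these pairs and one further node. We name a file by the nodes that store it.

In the set $\{1,2,4,5\}$, every node lacks exactly one of
$$m_1=v_{1,125},\qquad m_4=v_{1,245},\qquad m_2=v_{2,124},\qquad m_5=v_{2,145},$$
and requests it. Split each of these IVs into three packets, labeled by the nodes that know it. Nodes $1,4,2,5$ respectively send
$$m_1^{1}\oplus m_2^{1}\oplus m_5^{1},\qquad m_4^{4}\oplus m_2^{4}\oplus m_5^{4},\qquad m_2^{2}\oplus m_1^{2}\oplus m_4^{2},\qquad m_5^{5}\oplus m_1^{5}\oplus m_4^{5}.$$
Each node obtains one missing packet from each of the other three. Doing this for all three unions of two pairs costs $4T$ bits.

The remaining requests are met by one XOR per node. For instance, node $1$ sends $v_{2,136}\oplus v_{3,125}$. The load is $(4+6)/36=5/18$, compared with $1/3$ in [2].

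## V. Proof of Theorem 1

The placement, the assignment and round 2 are those of [2]. Only round 1 differs. It suffices to treat the smallest $N$ and $Q$, since multiples are handled by parallel copies.

### A. Output Functions Assignment and Data Placement

Let $\Lambda=K/s$ and label the nodes by $[\Lambda]\times[s]$. Function $q\in[\Lambda]$ is assigned to the *cluster* $\mathcal A_q=\{q\}\times[s]$. Write $\mathcal A_{\mathcal T}=\bigcup_{q\in\mathcal T}\mathcal A_q$.

For each $t$-subset $\mathcal T\subseteq[\Lambda]$ and each node $u\notin\mathcal A_{\mathcal T}$, a file $(u,\mathcal T)$ is stored at $\{u\}\cup\mathcal A_{\mathcal T}$. There are $K\binom{\Lambda-1}{t}=g\binom{\Lambda}{t+1}$ files, and the design is balanced by symmetry.

### B. Two-round Shuffle Phase and Reduce Phase

The IV $v_{q,(u,\mathcal T)}$ is not requested if $q\in\mathcal T$ (Type I). It is requested by $\mathcal A_q\setminus\{u\}$ if $u\in\mathcal A_q$ (Type II). Otherwise it is requested by all of $\mathcal A_q$ (Type III).

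*Round 1.* Fix a $(t+1)$-subset $\mathcal C\subseteq[\Lambda]$. For $q\in\mathcal C$ and $u\in\mathcal A_q$, put $m_u=v_{q,(u,\mathcal C\setminus\{q\})}$. Every Type II IV arises exactly once in this way. It is known to $u$ and to all of $\mathcal A_{\mathcal C}\setminus\mathcal A_q$. Split it into $g-1$ equal packets,
$$m_u^{(i)}\ \ (i\in[s-1]),\qquad m_u^{[k]}\ \ (k\in\mathcal A_{\mathcal C}\setminus\mathcal A_q).$$
For each $q\in\mathcal C$, each node $k\in\mathcal A_q$ sends
$$m_k^{(i)}\oplus\bigoplus_{q'\in\mathcal C\setminus\{q\}}\Big(m_{(q',i)}^{[k]}\oplus m_{(q',s)}^{[k]}\Big),\qquad i\in[s-1].$$
Node $k$ knows all these terms. Every other node of $\mathcal A_q$ knows all terms but the first, so it decodes each $m_k^{(i)}$.

A node of $\mathcal A_{q'}$, with $q'\in\mathcal C\setminus\{q\}$, cancels everything except $m_{(q',i)}^{[k]}\oplus m_{(q',s)}^{[k]}$. It knows one of the $s$ packets $m^{[k]}_{(q',j)}$, so these $s-1$ sums reveal the others. Hence all requested Type II packets are delivered.

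*Round 2.* For each $(t+1)$-subset $\mathcal C$, each node $u\notin\mathcal A_{\mathcal C}$ sends
$$\bigoplus_{q\in\mathcal C}v_{q,(u,\mathcal C\setminus\{q\})}.$$
The nodes of $\mathcal A_q$, $q\in\mathcal C$, know every term except the one they request. Each Type III IV occurs exactly once.

### C. Communication Load

Round 1 costs $\frac{s-1}{g-1}T$ bits per Type II IV, and round 2 costs $\frac{T}{t+1}$ bits per Type III IV. Among the $\Lambda$ IVs of a file, one has Type II and $\Lambda-t-1$ have Type III. This gives the second expression in (1). ∎

## VI. Conclusion

For $r\equiv1\pmod s$ and $s\mid K$, we found the minimum load of balanced cascaded CDC for all but finitely many $K$ for each pair $(r,s)$. In the remaining range $r+s-1<K<(s-1)(r+s+4)$, we proved optimality only within a factor of $1.07$. The exact minimum in that range, the constant in Theorem 3, and the other residues of $r$ remain open.

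## Appendix A: Proof of Theorem 2

We measure the excess $\delta$ of a scheme over the counting bound. Lemma 5 bounds $\delta$ from below by a quantity that depends only on the design. Lemma 6 then shows that, for large enough $K$, any saving in the counting bound is paid back in $\delta$.

We use three standard facts.

- **Uncrossing** [10]. Let $h$ be submodular with $h(\emptyset)=0$, and let $m=\sum_i\lambda_i\mathbf 1_{Z_i}$ with $\lambda_i\ge0$. Then $\sum_i\lambda_ih(Z_i)\ge\int_0^\infty h(\{m>\theta\})\,d\theta$. This technique was used for converses in secret key agreement in [11].
- **Fractional Shearer inequality** [12]. If $x_B\ge0$ and $\sum_{B\ni a}x_B=1$ for all $a\in[K]$, then $\sum_Bx_BH(X_B)\ge H(X_1,\dots,X_K)$, where $X_B=(X_b)_{b\in B}$.
- **Motzkin–Straus theorem** [13]. Give nonnegative weights $x_A$ of total $m$ to the vertices of a graph with independence number at most $\nu$. The sum of $x_Ax_B$ over ordered pairs that are equal or adjacent is at least $m^2/\nu$.

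### A. Parameters of a Design

Fix a balanced scheme. For an $s$-set $A$ and nodes $a,b$, put
$$x_A=\frac{K}{sQ}\,|\{q:\mathcal A_q=A\}|,\qquad p_{ab}=\sum_{A\ni a,b}x_A,\qquad\omega_{ab}=p_{ab}(1-p_{ab}).$$
Balance gives $p_{aa}=1$ and $\sum_bp_{ab}=s$. The sets that contain $a$ but not $b$ have total weight $1-p_{ab}$.

Write $p(S,S')$ and $\omega(S,S')$ for sums over $S\times S'$, and set
$$c(S)=p(S,\bar S)=\sum_Ax_A|A\cap S|\,|A\setminus S|,\qquad\Omega=\omega([K],[K]).$$

**Lemma 3.** *If $s\nmid|S|$, then $c(S)+\omega(S,S)\ge s-1$.*

*Proof.* The matrix $P=(p_{ab})_{a,b\in S}=\sum_Ax_A\mathbf 1_{A\cap S}\mathbf 1_{A\cap S}^{\mathsf T}$ is positive semidefinite. Its entries are nonnegative and its row sums are at most $s$. Its eigenvalues $\lambda_i$ therefore lie in $[0,s]$, and they sum to $|S|$. Moreover,
$$c(S)+\omega(S,S)=s|S|-\operatorname{tr}P^2=\sum_i\lambda_i(s-\lambda_i).$$
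This concave function is minimized at a vertex of $\{\lambda\in[0,s]^{S}:\sum_i\lambda_i=|S|\}$. At a vertex, one coordinate equals $j=|S|\bmod s$ and the others are $0$ or $s$. The value there is $j(s-j)\ge s-1$. ∎

Let $D=\mathcal D_n$ for a uniformly random file $n$, and let $\mathbb E$ denote expectation over $n$. For each $s$-set $A$, put
$$d=|A\setminus D|,\quad U=A\cup D,\quad f_A=\frac d{r+d-1},\quad\alpha_A=p(A\setminus D,D),\quad\beta_A=p(A\setminus D,\bar U).$$
Call $A$ *full* if $d=s$, and *partial* if $0<d<s$. Full sets have $f_A=\sigma:=s/g$. Partial sets satisfy $\frac d{g-1}\le f_A\le\frac{s-1}{g-1}\le\sigma$. Define
$$\ell=\sum_Ax_Af_A,\qquad e=s-1-c(D),\qquad z_a=\sum_{A\ni a,\ A\text{ full}}x_A,\qquad y=\sum_{a\notin D}z_a(1-z_a).$$

We have $gf_A=d+f_A(s-d)$, $\sum_Ax_Ad=K-r$, and $\sum_Ax_A(s-d)=r\le g-1$. Hence
$$\ell=\frac{K-r}g+\varepsilon,\qquad\text{where}\quad\frac{c(D)}{g(g-1)}\le\varepsilon\le\frac{s-1}g.\tag{2}$$

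### B. Entropy Inequalities

Take the IVs to be independent and uniform, and measure entropy in units of $sNQT/K$ bits. Then $X=(X_1,\dots,X_K)$ satisfies $H(X)\le KL/s$.

Let $\mathcal V$ be the set of all IVs. To $v_{q,n}$ we attach $A=\mathcal A_q$, $D=\mathcal D_n$ and the quantities above. For $Z\subseteq\mathcal V$, let $\|Z\|$ be its total size, and let $f(Z)$ be its total size with each IV weighted by $f_A$. In our units, a size-weighted sum over $\mathcal V$ equals $\mathbb E\sum_Ax_A(\cdot)$. In particular, $f(\mathcal V)=\mathbb E\ell$.

Let $M_a$ be the set of IVs that node $a$ computes, and $W_a$ the set it needs but does not compute. Put $Y_a=M_a\cup W_a$, which consists of the IVs with $a\in U$. Let $F$ be the set of IVs for which $A$ is full, that is, $|U|=g+1$. Define
$$\delta(Z)=H(X|Z)-f(\bar Z),\qquad\delta=\delta(\emptyset),\qquad R_a(Z)=f(Y_a\cap Z)-\|W_a\cap Z\|.$$
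The function $\delta(\cdot)$ is submodular, because $H(X|Z)=H(X,Z)-\|Z\|$. Also $\sum_aR_a(Z)=f(Z)$, because $|U|f_A-d=f_A$.

Decodability gives $H(X|Z\cup M_a)=\|W_a\setminus Z\|+H(X|Z\cup Y_a)$. Therefore
$$I(X;M_a|Z)=\delta(Z)-\delta(Z\cup Y_a)+R_a(\bar Z).\tag{3}$$
Since $X_a$ is a function of $M_a$,
$$H(X|Z)\le\sum_aH(X_a|Z),\qquad H(X_a|Z)\le I(X;M_a|Z).\tag{4}$$

The next lemma is the conditional form of Lemma 1, proved by the induction of [1].

**Lemma 4.** *$\delta(Z)\ge0$ for every $Z\subseteq\mathcal V$.*

*Proof.* We have $\delta(\mathcal V)=0$. If $Z\ne\mathcal V$, the set $V=\{a:Y_a\not\subseteq Z\}$ has at least $r\ge2$ elements. Summing (3) over all nodes and using (4) gives
$$(|V|-1)\,\delta(Z)\ge\sum_{a\in V}\delta(Z\cup Y_a).$$
The claim follows by induction on the number of IVs outside $Z$. ∎

Put $\xi=g(g-1)\delta+\mathbb E\,c(D)$. Since $H(X)=\delta+\mathbb E\ell$, (2) gives
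$$L\ge\frac s{Kg}\Big(K-r+\frac{\xi}{g-1}\Big).\tag{5}$$
Thus $L\ge L_0$ will follow from $\xi\ge s-1$. Define
$$\Psi=\ell e+\sum_Ax_A\big[(1-f_A)\beta_A+f_A\alpha_A\big]-y-(s-1)\sum_{A\text{ partial}}x_Af_A.$$

**Lemma 5.** *Every balanced scheme satisfies*
$$2g(s-1)\,\delta\ge\mathbb E[\ell e-c(D)],\tag{6}$$
$$g(g+2)(s-1)\,\delta\ge\mathbb E\Psi.\tag{7}$$

*Proof.* Let $h(Z)=\delta(Z)-\delta$. This function is submodular, $h(\emptyset)=0$, and $h\ge-\delta$ by Lemma 4. Let $\tau=\sum_aI(X;M_a)-H(X)$, which is nonnegative by (4). Summing (3) with $Z=\emptyset$ gives
$$\sum_ah(Y_a)=-\delta-\tau.\tag{8}$$

*Step 1: the messages given $F$.* The sets $Y_a$ cover each IV in $F$ exactly $g+1$ times, and every other IV at most $g$ times. Uncrossing gives $\sum_ah(Y_a)\ge h(F)-g\delta$. By (8), $\delta(F)\le g\delta$.

Uncrossing the sets $Y_a\cup F$ gives $\sum_ah(Y_a\cup F)\ge(K-g)h(F)-g\delta$. Together with (3) and (4), this yields
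$$\sum_aH(X_a|F)\le g\,\delta(F)+f(\bar F)\le g^2\delta+f(\bar F).\tag{9}$$

*Step 2: pairs of nodes that share functions.* We bound
$$J=\sum_{a\ne b}p_{ab}\,I(X;M_b|Y_a)$$
from both sides. With weights $p_{ab}$, the sets $Y_a\cup Y_b$ cover each IV with total weight at most $2(s-1)(g+1)$. Uncrossing gives
$$\sum_{a\ne b}p_{ab}\,h(Y_a\cup Y_b)\ge-2(s-1)(g+1)\delta.$$
By definition, $\sum_{a\ne b}p_{ab}R_b(\bar Y_a)=\mathbb E\sum_Ax_A[f_Ac(U)-\beta_A]$. Hence (3) and (8) give
$$J\le(s-1)\big[(2g+1)\delta-\tau\big]+\mathbb E\sum_Ax_A\big[f_Ac(U)-\beta_A\big].\tag{10}$$

For the lower bound, put
$$\Gamma=\sum_Bx_B\sum_{a\in B}I(X_B;W_a|M_a).$$
Since $Y_a$ determines $X_a$, (4) gives $J\ge\sum_Bx_B\sum_{a\in B}H(X_B|Y_a)$. By the chain rule,
$$H(X_B|Y_a)\ge H(X_B)-I(X;M_a)-I(X_B;W_a|M_a).$$
Shearer's inequality now yields
$$J\ge sH(X)-\big(H(X)+\tau\big)-\Gamma=(s-1)(\delta+\mathbb E\ell)-\tau-\Gamma.\tag{11}$$

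Combine (10) and (11), use $(s-2)\tau\ge0$, and substitute $c(U)=c(D)-\alpha_A+\beta_A$. The result is
$$2g(s-1)\delta\ge\mathbb E\Big[\ell e+\sum_Ax_A\big((1-f_A)\beta_A+f_A\alpha_A\big)\Big]-\Gamma.\tag{12}$$

*Step 3: two bounds on $\Gamma$.* The tuple $X_B$ is a function of $M_B=\bigcup_{b\in B}M_b$. Thus $I(X_B;W_a|M_a)\le\|W_a\cap M_B\|$, and
$$\Gamma\le\mathbb E\sum_{B\cap D\ne\emptyset}x_B|B\setminus D|\le\mathbb E\,c(D).$$
The sum over $A$ in (12) is nonnegative, so (6) follows.

For the second bound, split $W_a$ into $W_a\cap F$ and $W_a\setminus F$. For $a\in B$, the chain rule and the independence of the IVs give
$$\begin{aligned}I(X_B;W_a|M_a)&\le I(X_B;W_a\cap F|M_a)+I(X_B;W_a\setminus F\,|\,M_a\cup F)\\&\le\|W_a\cap F\cap M_B\|+\sum_{b\in B\setminus\{a\}}H(X_b|F).\end{aligned}$$
For a file with $a\notin D$, the full sets containing $a$ have weight $z_a$, and the sets $B\ni a$ that meet $D$ have weight $1-z_a$. The first terms therefore contribute $\mathbb Ey$ to $\Gamma$. By (9),
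$$\Gamma\le\mathbb Ey+(s-1)\big(g^2\delta+f(\bar F)\big).$$
Since $f(\bar F)=\mathbb E\sum_{A\text{ partial}}x_Af_A$, substitution in (12) proves (7). ∎

### C. Combinatorial Inequalities

Put
$$\gamma=\frac{K-1}g,\qquad\kappa=(1-\sigma)\Big(1-\frac{2r}K\Big)-\frac rK=\frac{(r-1)(K-3r-s-1/t)}{gK}.$$

**Lemma 6.**

*(i) $\mathbb E[\Psi-\gamma e]\ge\kappa\Omega$.*

*(ii) Suppose that $s\mid K$ and $K>g$, and that $t\ge2$ or $s=2$. Then $\Psi\ge\gamma e$ for every file.*

*Proof.* By (2), $\gamma-\ell=1-\sigma-\varepsilon\in[0,1]$. For $a\notin D$, the sets that contain $a$ and meet $D$ have weight $1-z_a$, so $p(\{a\},D)\ge1-z_a$. Hence
$$y\le\sum_{a\notin D}z_a\,p(\{a\},D)=\sum_{A\text{ full}}x_A\alpha_A.\tag{13}$$
Separating full and partial sets in $\Psi$ therefore gives
$$\Psi-\gamma e\ge-(1-\sigma-\varepsilon)e+(1-\sigma)\Psi_1+\Psi_2,\tag{14}$$
where
$$\Psi_1=\sum_{A\text{ full}}x_A\beta_A-y,\qquad\Psi_2=\sum_{A\text{ partial}}x_A\big[(1-f_A)\beta_A+f_A(\alpha_A-s+1)\big].$$

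*Proof of (i).* We use four estimates.

1. Lemma 3 gives $e\le\omega(D,D)$.
2. Exchanging the order of summation gives $\sum_Ax_A\beta_A=\omega(\bar D,\bar D)$.
3. We have $z_a\le1-p_{ab}$ for $b\in D$, so (13) gives $y\le\omega(\bar D,D)$.
4. For partial $A$ we have $d(s-d)\ge s-1$, and so
$$s-1-\alpha_A\le\sum_{a\in A\setminus D}\ \sum_{b\in A\cap D}(1-p_{ab}).$$
The right side is nonnegative, and its sum with weights $x_A$ is $\omega(\bar D,D)$.

Insert these estimates in (14) and use $0\le f_A\le\sigma$. We obtain
$$\Psi-\gamma e\ge(1-\sigma)\,\omega(\bar D,\bar D)-\omega(\bar D,D)-\omega(D,D).$$
Each node lies in $D$ with probability $r/K$. Hence $\mathbb E\,\omega([K],D)=r\Omega/K$ and $\mathbb E\,\omega(\bar D,\bar D)\ge(1-2r/K)\Omega$. This proves (i).

*Proof of (ii).* Write $K-r=s\nu+s-1$, where $\nu=(K-g)/s$ is a positive integer. At most $\nu$ full sets can be pairwise disjoint. Let $m$ be the total weight of the full sets. Then
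$$\sum_az_a=sm=K-r-\sum_{A\text{ partial}}x_Ad\ \ge\ K-r-c(D)=s\nu+e.$$

For full $A$ we have $\beta_A\ge\sum_{B\text{ full}}x_B|A\cap B|\,|B\setminus A|$. If $k=|A\cap B|\ge1$, then $k(s-k)\ge s-k$. Also, the sum of $x_Ax_B|A\cap B|$ over full $A,B$ equals $\sum_az_a^2$. Applying the Motzkin–Straus theorem to the intersection graph of the full sets gives
$$\sum_{A\text{ full}}x_A\beta_A\ge\frac{sm^2}{\nu}-\sum_az_a^2\ge2sm-s\nu-\sum_az_a^2=y+s(m-\nu)\ge y+e.$$
The left side is also nonnegative, so $\Psi_1\ge\max\{e,-y\}$.

Now let $A$ be partial. We have
$$\alpha_A+\beta_A=ds-p(A\setminus D,A\setminus D)\ge d(s-d)\ge s-1.$$
Its bracket in $\Psi_2$ is therefore at least $(1-2f_A)\beta_A$. Every full set has a node outside $A\cup D$, so $\beta_A\ge\sum_{a\in A\setminus D}z_a$. Summing gives $\sum_{A\text{ partial}}x_A\beta_A\ge y$.

If $t\ge2$ or $s=2$, then $\frac{s-1}{g-1}\le\frac13$. Thus $1-2f_A\ge\frac13\ge\varepsilon$ for partial $A$, and $\Psi_2\ge\varepsilon y\ge-\varepsilon\Psi_1$. By (14),
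$$\Psi-\gamma e\ge(1-\sigma-\varepsilon)(\Psi_1-e)\ge0.\qquad∎$$

### D. Completion of the Proof

Since $\xi-s+1=g(g-1)\delta-\mathbb Ee$, inequality (7) gives
$$\gamma(\xi-s+1)\ge\Delta\,\delta+\mathbb E[\Psi-\gamma e],\qquad\Delta=(g-1)(K-1)-g(g+2)(s-1).\tag{15}$$
If $K\ge(s-1)(r+s+4)$, then $K-1\ge(s-1)(g+4)$, and so $\Delta\ge(s-1)(g-4)\ge0$. Moreover, $(s+1)(r+s)$ is strictly larger than both $(s-1)(r+s+4)$ and $3r+s+1$. Hence
$$K\ge(s+1)(r+s)\quad\Longrightarrow\quad\Delta>0\ \text{ and }\ \kappa>0.\tag{16}$$

*Part (b).* If $K=g$, no set is full. Then $\ell\ge\frac{K-r}{g-1}=\frac{s-1}{g-1}$, and Lemma 4 gives $L\ge L_0$.

Let $K\ge(s-1)(r+s+4)$, which implies $K>g$. If $t\ge2$ or $s=2$, Lemma 6(ii) shows that the expectation in (15) is nonnegative. Otherwise $t=1$ and $s\ge3$, so $K\ge2(2s+5)>3r+s+1$. Then $\kappa>0$, and Lemma 6(i) gives the same conclusion. In both cases $\xi\ge s-1$, so $L\ge L_0$ by (5). Theorem 1 gives equality.

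*Part (a).* Since $g-1\ge2(s-1)$, (6) and (2) give
$$g(g-1)\delta\ge\frac{(s-1)(K-r)}g-\frac{K+2s-2}{g}\,\mathbb E\,c(D).$$
As $K+2s-2\ge g$, it follows that $\xi\ge(s-1)(K-r)/(K+2s-2)$. Now (5) gives the stated bound.

For the ratio, let $s\mid K$. The case $K=g$ is covered by (b), so assume $K\ge g+s$. Using $g\ge2s$,
$$\frac{L_0}{L^\star}-1\le\frac{(s-1)(g+s-1)}{(g-1)(K-r)(K+2s-2)}\le\frac{(s-1)(3s-1)}{(2s-1)^2(5s-2)}.$$
The last expression is $5/72$ for $s=2$, and at most $\frac3{4(5s-2)}\le\frac3{52}$ for $s\ge3$. Both values are below $0.07$.

*Part (c).* Suppose $L=L_0$. Then (5), (15), (16) and Lemma 6(i) force
$$\delta=0,\qquad\Omega=0,\qquad\mathbb E\,c(D)=s-1.$$
Every $p_{ab}$ is thus $0$ or $1$, so two nodes that share one function share all their functions. The nodes therefore form $\Lambda=K/s$ clusters of size $s$, with equally many functions on each.

Every cluster split by $D$ contributes at least $s-1$ to $c(D)$. At least one cluster is split, because $|D|\equiv1\pmod s$. Since $\mathbb E\,c(D)=s-1$, exactly one is split. Thus every file is stored at a set $\mathcal T$ of $t$ clusters and one further node $u$. Let $N(u,\mathcal T)$ be the number of such files. We must show that this number is constant.

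By (8) and Lemma 4, $\delta(Y_a)=0$ for all $a$. The zeros of a nonnegative submodular function are closed under union and intersection. Take a set $\mathcal C$ of $t+1$ clusters and a node $u$ outside them, and let $Z$ be the intersection of the sets $Y_a$ over these $g+1$ nodes. Then $\delta(Z)=\delta(Z\cup Y_b)=0$ for all $b$.

By (3), $I(X;M_b|Z)=R_b(\bar Z)$. These terms sum to $f(\bar Z)=H(X|Z)$, so all the inequalities in (4) are tight for $Z$. Therefore
$$R_b(\bar Z)=H(X_b|Z)\le H(X_b)\le I(X;M_b)=R_b(\mathcal V),$$
which means $R_b(Z)\ge0$. For a node $b$ in a cluster $q\in\mathcal C$, this reads
$$N(u,\mathcal C\setminus\{q\})\le\frac1{t+1}\sum_{q'\in\mathcal C}N(u,\mathcal C\setminus\{q'\}).$$
These $t+1$ numbers must all be equal. By exchanging one cluster at a time, we see that $N(u,\mathcal T)=N_u$ does not depend on $\mathcal T$.

A node $a$ in a cluster $B$ now stores
$$\binom{\Lambda-1}{t}N_a+\binom{\Lambda-2}{t-1}\sum_{u\notin B}N_u$$
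files. Balance first makes $N_a$ constant on each cluster. The expression then equals
$$\binom{\Lambda-2}{t-1}\Big(\sum_uN_u+\frac{\Lambda-r}{t}N_a\Big).$$
Since $\Lambda>r$, all the $N_a$ are equal. ∎

## Appendix B: Proof of Theorem 3

All implied constants depend only on $r$ and $s$.

*Lower bound.* Let $K\ge(s+1)(r+s)$ and $s\nmid K$. Lemma 3 with $S=[K]$ gives $\Omega\ge s-1$. Inequalities (5), (15), (16) and Lemma 6(i) do not require $s\mid K$, and together they give
$$L-L_0\ge\frac{s(s-1)\kappa}{(g-1)K(K-1)}.$$
Since $\kappa\to(r-1)/g>0$ as $K\to\infty$, the lower bound follows.

*Assignment and placement.* Put $s+(K\bmod s)$ nodes in a *pool*, and split the others into clusters of size $s$. Assign $s$ functions to each cluster. Arrange the pool on a cycle, and assign one function to each interval of $s$ consecutive nodes. Then $Q=K$, and each node has $s$ functions.

Create a file $(u,\mathcal T)$ for every set $\mathcal T$ of $t$ functions with pairwise disjoint node sets and every node $u\notin\mathcal A_{\mathcal T}$. Store it at $\{u\}\cup\mathcal A_{\mathcal T}$. Each function shares a node with only $O(1)$ other functions. Hence there are $\Theta(K^{t+1})$ files, and every node stores $rK^t/t!+O(K^{t-1})$ of them. In particular, a fraction $O(1/K)$ of the files meet the pool.

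*Shuffle.* Round 2 of Section V applies to every set of $t+1$ functions with pairwise disjoint node sets. It delivers all IVs with $\mathcal A_q\cap\mathcal D_n=\emptyset$, at $T/(t+1)$ bits each.

Next consider the files that avoid the pool. For every set of $t+1$ clusters and every node $u$ in them, there are exactly $s^{t+1}$ Type II IVs that can play the role of $m_u$. Parallel copies of round 1 deliver them. Each such file therefore costs
$$\Big(\frac{K-g}{t+1}+\frac{s(s-1)}{g-1}\Big)T=KL_0T\ \text{ bits}.$$

A file that meets the pool has at most $rs$ IVs not delivered in round 2. We send them uncoded, so this file costs at most $(KL_0+O(1))T$ bits. The total load is at most $L_0+O(K^{-2})$.

*Balancing the storage.* By symmetry, all nodes outside the pool store equally many files. Each of the $O(1)$ pool nodes differs from them by $O(K^{t-1})$ files. The absolute deviations of the storage counts from their mean therefore sum to $O(K^{t-1})$, which is $O(K^{-2})$ times the number of files.

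Replicate all files $K$ times, so that the mean is an integer. While some node is above the mean, some other node is below it, and the first stores a file that the second does not. Move that copy from the first node to the second. This process ends in a balanced placement after changing a fraction $O(K^{-2})$ of the files.

In the Shuffle above, replace the IVs of the changed files by zeros, and send their true values uncoded. This adds $O(K^{-2})$ to the load and proves the upper bound. ∎
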